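# THE NUMBER OF WEAK MODELS NEEDED FOR STOCHASTIC DISCRIMINATION

Claude

*Autonomous unpublished manuscript*

We study how many weak models must be drawn from a uniform collection of enrichment degree $d$ in order to separate two classes with expected accuracy $1-1/u$, when the feature space has at most $n$ points and the models may be combined in any way. We give a formula for the worst-case number. It is exact to within a factor $1+o(1)$ as $u$ and $\ln n/\ln(2/d)$ tend to infinity with $d$ bounded away from 1. If also $d\to0$ and $\ln u=o(\ln n)$, the number is asymptotic to $\min\{2\ln u/d^2,\ \sqrt{2\ln u\log_2 n}/d\}$. The upper bounds hold as well on every test set indiscernible from the training set. The same formula governs boosting on $n$ examples with a weak learner whose advantage $d$ is guaranteed in expectation.

*Key words and phrases.* Pattern recognition, stochastic discrimination, boosting, error exponent.

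**1. Introduction.** A classifier assembled from weak models becomes more accurate as models are added, and each addition must be paid for. It is natural to ask how many are really needed.

Kleinberg [9] answered this for the average of a random sample. His Theorem 1 says that, for two classes and a uniform collection of enrichment degree $d$, about $2u/d^2$ models give expected accuracy $1-1/u$. His Theorem 2 carries this accuracy over to indiscernible test sets. Two improvements are known. Hoeffding's inequality [7] lowers the number to $2\ln(2u)/d^2$. If averaging is abandoned, the pair separation argument of Alon, Gonen, Hazan and Moran [1] gives about $\ln(un)/d$, where $n$ is the number of points.

We will show that these two bounds are, in essence, the endpoints of a family

$$\frac{\ln u+\rho\ln n}{E_\rho(d)},\qquad 0\le\rho\le1,$$

where $E_\rho$ is defined in Section 4. The least member of the family is the true worst-case answer, leading constant included. The upper bound needs no assumptions beyond Kleinberg's. The lower bound applies to every way of combining the models, provided that $u$ is large, $d$ is bounded away from 1 and $n$ exceeds a large power of $2/d$.

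The gain over both known bounds can be a power of $1/d$. For instance, let $d\to0$ and $u\to\infty$ with $\log_2n$ of order $d^{-1}\ln u$. Each known bound is then of order $d^{-2}\ln u$, while the answer is of order $d^{-3/2}\ln u$.

Our rules are not plain averages, and Section 2 shows that they cannot be. They use knowledge of the feature space and of the collection. We count weak models only, and make no claim about the cost of computing the rules. As in [9], conclusions about test sets assume indiscernibility.

**2. An example.** Let the feature space be $\{0,1\}^L$, with $L\ge4$ even. Class 1 consists of the strings with $L/2+1$ ones, and class 2 of those with $L/2-1$ ones. The weak models are the $L$ sets $\{q:q_j=1\}$. This collection is uniform, with enrichment degree $d=2/L$.

Kleinberg's average is here a majority of independent votes, each correct with probability $(1+d)/2$. By the usual binomial estimates it needs order $L^2\ln u$ models. Yet after $L\ln(Lu)$ draws every coordinate has been seen, except with probability $1/u$, and the class is then determined. The average wastes its effort on answers that it could have predicted.

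The same waste occurs in general. The models drawn so far cut the feature space into cells. A new model that splits a cell evenly says little about the class, but it halves the cell, and this can happen to a given point only $\log_2n$ times. We will use a potential function that credits a model both for separating the classes and for shrinking the cells. The parameter $\rho$ sets the rate of exchange between the two.

Let us place this among earlier work. Chen, Huang and Cheng [3] relaxed Kleinberg's uniformity and indiscernibility assumptions. Freund [5] proved that boosting needs order $d^{-2}\ln u$ weak hypotheses when the domain is unrestricted. The closest work to ours is [1], where order $d^{-1}\ln n$ hypotheses are shown to fit $n$ examples. For a base class of dual VC dimension $D$, this yields order $D/d$ up to logarithms; Corollary 2 replaces $D$ by $\sqrt D$ in Kleinberg's setting. Prairie and Tan [11] avoid Freund's bound by a different route, for concept classes closed under XOR. Da Cunha, Larsen and Zou [4] refine the results of [1] on the number of examples and on expressivity.

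At $\rho=0$ our potential is that of Kearns and Mansour [8], and at $\rho=1$ it is the count of unseparated pairs used in [1]. Powers of the product of the class proportions also occur as splitting criteria in [2]. Optimizing over $\rho$ imitates Gallager's random coding bound [6], and our lower bound uses the classical method of exponential tilting.

**3. Some numerical comparisons.** The digit experiment in [9] has feature space $\{0,1\}^{256}$. For illustration, take a two-class problem on this space and $u=100$. The table lists numbers of models that are proved sufficient; it does not report an experiment.

| Bound | $d=0.1$ | $d=0.01$ | $d=0.001$ |
|---|---|---|---|
| Kleinberg, $2u/d^2$ | 20,000 | 2,000,000 | 200,000,000 |
| Hoeffding, $2\ln(2u)/d^2$ | 1,060 | 105,967 | 10,596,635 |
| Pair separation, $\ln(un)/\ln\frac1{1-d}$ | 1,728 | 18,114 | 181,960 |
| Theorem 2 below | 627 | 6,269 | 62,681 |

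**4. Mathematical considerations.** We begin by recalling the setting of [9].

NOTATION. The feature space $F$ is finite, with $|F|\le n$ and $n\ge2$. The training pair $\mathbf{TR}=(TR_1,TR_2)$ consists of nonempty subsets of $F$. We write $r(S,C)=|S\cap C|/|C|$, and $\chi_S$ for the indicator of $S$. The *accuracy* of $M\subseteq F$ on a pair $\mathbf C=(C_1,C_2)$ is $a(M,\mathbf C)=r(M,C_1)-r(M,C_2)$. Thus $1-a$ is the sum of the two misclassification rates. Throughout, $0<d<1$ and $u>1$.

DEFINITION. Divide a nonempty collection $\mathbf N$ of subsets of $F$ into *strata* according to the value of $(x_1,x_2)=(r(S,TR_1),r(S,TR_2))$. The collection is *uniform* if, in every stratum, each point of $TR_k$ lies in exactly the proportion $x_k$ of the sets. Its *enrichment degree* is the least value of $|x_1-x_2|$.

A pair $\mathbf C$ is *indiscernible* from $\mathbf{TR}$ if, for $k=1,2$, two conditions hold. First, $r(S,C_k)=r(S,TR_k)$ for all $S\in\mathbf N$. Second, in every stratum, the proportion of sets containing $q$ has the same distribution for $q$ uniform on $C_k$ as for $q$ uniform on $TR_k$.

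DEFINITION. Let $S_1,\dots,S_t$ be drawn independently and uniformly from $\mathbf N$. Their *cells* are the nonempty sets on which $(\chi_{S_1},\dots,\chi_{S_t})$ takes a given value. A *level-$t$ rule* assigns to each sample a union of cells, which is declared to be class 1. It may depend on $F$, $\mathbf N$ and $\mathbf{TR}$, but not on a test set.

Let $T(u,n,d)$ be the least $t$ such that, whenever $|F|\le n$ and $\mathbf N$ is uniform with enrichment degree at least $d$, some level-$t$ rule has expected accuracy at least $1-1/u$ on $\mathbf{TR}$.

Kleinberg's average is one such rule. A rule may ignore models, so what can be done at one level can be done at all higher levels.

DEFINITION. For $x,y,\rho\in[0,1]$, put

$$g_\rho(x,y)=(xy)^{(1+\rho)/2}+\big((1-x)(1-y)\big)^{(1+\rho)/2}.$$

Call a probability law $\pi$ on $[0,1]^2$ *admissible* if $\int(x-y)\,d\pi\ge d$. Define

$$G_\rho(d)=\max_{\pi\text{ admissible}}\int g_\rho\,d\pi,\qquad E_\rho(d)=-\ln G_\rho(d),$$

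$$\tau(u,n,d)=\min_{0\le\rho\le1}\frac{\ln u+\rho\ln n}{E_\rho(d)}.$$

The extrema are attained by compactness. We first estimate these quantities.

LEMMA 1. *We have $G_0=\sqrt{1-d^2}$, $G_1=1-d$ and $(1-d)^{(1+\rho)/2}\le G_\rho\le G_0$. For $\rho\le\frac12$,*

$$G_\rho\le1-d\sqrt{1-4^{-\rho}}.$$

PROOF. Put $p=(x+y)/2$, $\delta=|x-y|$, $s=4p(1-p)$ and $A=p^{1+2\rho}+(1-p)^{1+2\rho}$. The pointwise bounds below are trivial if $s=0$, so assume $s>0$. Since $xy\le p^2$ and $(1-x)(1-y)\le(1-p)^2$, the Cauchy–Schwarz inequality gives

$$g_\rho\le\sqrt A\,\Big(\frac{xy}p+\frac{(1-x)(1-y)}{1-p}\Big)^{1/2}=\sqrt A\,\sqrt{1-\delta^2/s}.$$

In particular $g_\rho\le g_0\le\sqrt{1-\delta^2}$. Also $g_1=1-x(1-y)-y(1-x)\le1-\delta$. Jensen's inequality and the point masses at $(\frac{1+d}2,\frac{1-d}2)$ and $(d,0)$ now give the first three assertions.

A second application of Cauchy–Schwarz gives $g_\rho+\delta\sqrt{(1-A)/s}\le1$. With $z=1-2p$, we have

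$$A=4^{-\rho}\sum_{j\ge0}\binom{1+2\rho}{2j}z^{2j}.$$

For $\rho\le\frac12$ the coefficients are nonnegative, and $A=1$ at $z=1$. Hence $A\le4^{-\rho}+(1-4^{-\rho})z^2$, that is, $1-A\ge(1-4^{-\rho})s$. Thus $g_\rho\le1-\delta\sqrt{1-4^{-\rho}}$, and we integrate. □

We will use the consequence

$$\frac{\ln u}{\ln\frac1{1-d}}\le\tau\le\frac{2\ln u}{d^2}.\tag{1}$$

LEMMA 2. *Write $\ell=\ln u$ and $L=\log_2n$.*

(a) *For $d\le\frac12$, $\tau$ lies within absolute constant factors of $\min\{\ell/d^2,\sqrt{\ell(\ell+L)}/d\}$.*

(b) *If $d\to0$ and $\ell/L\to0$, then $\tau\sim\min\{2\ell/d^2,\sqrt{2\ell L}/d\}$.*

(c) *If $u\ge n$, then $\tau=\ln(un)/\ln\frac1{1-d}$.*

PROOF. For $\rho\le\frac12$, Lemma 1 gives $E_\rho\ge d\sqrt{1-4^{-\rho}}\ge d\sqrt\rho$. The upper bounds follow from (1), on taking $\rho=\ell/(2\ell+2L)$ for (a) and $\rho=\ell/\ln n$ for (b).

If $L\le8\ell$, the lower bound in (a) follows from (1). Otherwise put $\delta=\max\{d,\sqrt{2\ell/L}\}\le\frac12$ and $\Delta=-\frac12\ln(1-\delta^2)$. Place mass $d/\delta$ at $(\frac{1+\delta}2,\frac{1-\delta}2)$, where $g_\rho=\exp(-\Delta-\rho(\ln2+\Delta))$, and place the rest at $(0,0)$. This law is admissible, so

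$$E_\rho\le\frac{1-G_\rho}{1-d}\le\frac{d}{\delta(1-d)}\big(\Delta+\rho(\ln2+\Delta)\big).$$

Since $\Delta\le\delta^2/(2-2\delta^2)\le\delta^2\ln2$ and $L\ge2\ell/\delta^2$, we get

$$\tau\ge\frac{\delta(1-d)}d\min\Big\{\frac\ell\Delta,\frac{\ln n}{\ln2+\Delta}\Big\}\ge(1-d)(1-\delta^2)\frac{2\ell}{d\delta}.$$

The last fraction equals the minimum in (b). This proves both lower bounds.

For (c), note that $E_\rho\le\frac{1+\rho}2E_1$ and $\ln u+\rho\ln n\ge\frac{1+\rho}2\ln(un)$, with equality at $\rho=1$. □

We turn to the construction of rules. Fix a uniform $\mathbf N$ of enrichment degree at least $d$.

NOTATION. Let $S^+=S$ if $r(S,TR_1)>r(S,TR_2)$, and $S^+=F\setminus S$ otherwise. This replacement does not change the cells. For $S$ uniform on $\mathbf N$, put $\phi(q)=P(q\in S^+)$ and $A_k=\mathrm E\,r(S^+,TR_k)$, and let

$$U_1=\{q:\phi(q)\ge A_1\},\qquad U_2=\{q:\phi(q)\le A_2\}.$$

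Enrichment gives $A_1-A_2\ge d$. Uniformity, applied stratum by stratum, gives $\phi=A_k$ on $TR_k$. If $\mathbf C$ is indiscernible from $\mathbf{TR}$, then in each stratum the coverage of points of $C_k$ is also constantly $x_k$, and so $\phi=A_k$ on $C_k$. Therefore

$$TR_k\cup C_k\subseteq U_k.\tag{2}$$

It is thus enough to control the error at each point of $U_1\cup U_2$, regarding $U_k$ as class $k$. We use the minimax theorem [13] in the following form: a continuous function on a product of compact convex sets, concave in the first variable and convex in the second, has $\max\min=\min\max$.

LEMMA 3. *For all $t$ and $\rho$, some level-$t$ rule misclassifies each point of $U_1\cup U_2$ with probability at most $2n^\rho G_\rho^t$. If $t$ members of $\mathbf N$ never produce more than $K$ cells, the same holds with the bound $2(K\theta+\theta^{-\rho}G_\rho^t)$, for any $\theta>0$.*

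PROOF. Let $v$ be a measure on $U_1\cup U_2$ of total mass at most 2. Write $v_k(c)=v(c\cap U_k)$, and put

$$Z_i=\sum_c\big(v_1(c)v_2(c)\big)^{(1+\rho)/2},$$

the sum being over the cells of $S_1,\dots,S_i$. Then $Z_0\le1$. The next model multiplies the contribution of a cell with $v_1(c)v_2(c)>0$ by $g_\rho(x,y)$, where

$$x=\frac{v_1(c\cap S_{i+1}^+)}{v_1(c)},\qquad y=\frac{v_2(c\cap S_{i+1}^+)}{v_2(c)}.$$

Given the past, $\mathrm Ex$ and $\mathrm Ey$ are averages of $\phi$ over $c\cap U_1$ and $c\cap U_2$. So the conditional law of $(x,y)$ is admissible, and by induction $\mathrm EZ_t\le G_\rho^t$.

Now let $w$ be any probability on $U_1\cup U_2$. The rule that gives each cell to its heavier class has $w$-error $\sum_c\min(w_1(c),w_2(c))$. Take $v(q)=w(q)+1/n$. A cell meeting both $U_1$ and $U_2$ has $\sqrt{v_1v_2}\ge1/n$, and so

$$\min(w_1,w_2)\le\sqrt{v_1v_2}\le n^\rho(v_1v_2)^{(1+\rho)/2}.$$

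Other cells contribute no error. The expected $w$-error is therefore at most $\epsilon=n^\rho G_\rho^t$. For the second assertion, take $v=w$ and use $\sqrt{w_1w_2}\le\theta+\theta^{-\rho}(w_1w_2)^{(1+\rho)/2}$. This gives $\epsilon=K\theta+\theta^{-\rho}G_\rho^t$.

There are finitely many rules. By the minimax theorem, some mixture of rules has error probability at most $\epsilon$ at every point of $U_1\cup U_2$. For each sample, classify each cell by the weighted majority of the mixture. The result errs at a point only when at least half of the mixture does, so its error probability there is at most $2\epsilon$. □

The next two lemmas show that this estimate is essentially best possible.

NOTATION. Let $\pi$ be a finitely supported law on $[0,1]^2$, and let $(x_i,y_i)$, $i\le t$, be independent with law $\pi$. For $f\in\{0,1\}^t$, put $P_1(f)=\prod_ix_i^{f_i}(1-x_i)^{1-f_i}$, and define $P_2(f)$ likewise from the $y_i$. Set

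$$\Sigma(\pi,m,t)=\mathrm E\sum_f\min\{P_1(f),\,P_2(f),\,mP_1(f)P_2(f)\}.$$

LEMMA 4. *Suppose that $\pi$ is admissible, that its masses are multiples of $1/J$, and that the coordinates of its atoms are multiples of $1/m$, where $m\ge2$. Then there is a problem with $|F|=2Jm$ and a uniform collection of enrichment degree at least $d$ for which every level-$t$ rule satisfies*

$$\mathrm E[1-a(M,\mathbf{TR})]\ge\tfrac14\Sigma(\pi,m,t).$$

PROOF. Let $F$ be the disjoint union of $TR_1$ and $TR_2$, each made of $J$ blocks of $m$ points. For $S\subseteq F$, the *type* of index $j$ is the pair of proportions that $S$ captures of the $j$th blocks of $TR_1$ and $TR_2$. Let $\mathbf N$ consist of all $S$ whose $J$ types have empirical distribution $\pi$.

This collection has a single stratum, with $x_1-x_2=\int(x-y)\,d\pi\ge d$. It is invariant under a group of permutations that acts transitively on each $TR_k$, so it is uniform. To draw from it, arrange the types at random and then choose independent uniform subsets of the prescribed sizes in the blocks.

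Fix $j$. Its types in $S_1,\dots,S_t$ are independent with law $\pi$; condition on them. Let $B_k$ count the points of the $j$th block of $TR_k$ that have membership pattern $f$. Then $B_1$ and $B_2$ are independent, with means $\mu_k=mP_k(f)$. Two distinct points of a block both have pattern $f$ with probability at most $P_k(f)^2$, so $\mathrm EB_k^2\le\mu_k+\mu_k^2$.

Use $\min(B_1,B_2)\ge B_1B_2/(B_1+B_2)$, with $0/0=0$. When $\mu_1\mu_2>0$, Cauchy–Schwarz gives

$$\mathrm E\min(B_1,B_2)\ge\frac{(\mathrm EB_1B_2)^2}{\mathrm E[B_1B_2(B_1+B_2)]}\ge\frac{\mu_1\mu_2}{2+\mu_1+\mu_2}\ge\frac14\min\{\mu_1,\mu_2,\mu_1\mu_2\}.$$

The final bound is trivial when $\mu_1\mu_2=0$. A union of cells treats all points with pattern $f$ alike, so $1-a\ge(Jm)^{-1}\sum_{j,f}\min(B_1,B_2)$. Take expectations. □

Call $\pi$ *symmetric* if it is invariant under $(x,y)\mapsto(1-y,1-x)$. This map preserves both $x-y$ and $g_\rho$.

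LEMMA 5. *Let $\pi$ be finitely supported and symmetric, with $\Gamma(\rho)=\int g_\rho\,d\pi>0$. Let $0<\eta<1$ and $m\ge2$, and let $\rho\in[0,1]$ minimize $m^{(1-\eta)\rho}\Gamma(\rho)^t$. Then, with $\Gamma=\Gamma(\rho)$,*

$$\Sigma(\pi,m,t)\ge\frac\eta2\,m^{(1-\eta)\rho}\,\Gamma^te^{-2b},\qquad b=\sqrt{8t(\Gamma^{-1}-1)/\eta}.$$

PROOF. To a triple $(x,y,e)$ attach $(p,p')=(x,y)$ if $e=1$, and $(p,p')=(1-x,1-y)$ if $e=0$. Let $Q$ be the probability law that gives the triple mass $\pi(x,y)(pp')^{(1+\rho)/2}/\Gamma$. On its support put

$$h=-\tfrac12\ln(pp')\ge0,\qquad l=\tfrac12\ln(p/p').$$

The map $(x,y,e)\mapsto(1-y,1-x,1-e)$ preserves $Q$ and exchanges $p$ with $p'$. Hence $\mathrm E_Ql=0$. Summing over the support of $Q$,

$$\Gamma\,\mathrm E_Q[e^{\rho h}\cosh l]=\sum\pi(x,y)\,\frac{p+p'}2\le1.$$

Since $e^{\rho h}\cosh l\ge1+(\rho h)^2/2+l^2/2$, both $\mathrm E_Ql^2$ and $\mathrm E_Q(\rho h)^2$ are at most $2(\Gamma^{-1}-1)$.

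Let $(H,V)$ be the sum of $t$ independent copies of $(h,l)$ under $Q$. We have $\min(P_1,P_2)=e^{-H-|V|}$ and $P_1P_2=e^{-2H}$. Changing measure therefore gives

$$\Sigma=\Gamma^t\,\mathrm E_Q\min\{e^{\rho H-|V|},\ me^{-(1-\rho)H}\}.$$

Put $R=(1-\eta)\ln m$. The derivative of $\rho R+t\ln\Gamma(\rho)$ is $R-\mathrm E_QH$. By minimality, $\mathrm E_QH\ge R$ if $\rho>0$, and $\mathrm E_QH\le R$ if $\rho<1$.

It follows that $\rho\,\mathrm E_QH\ge\rho R$. It also follows that $(1-\rho)H\le(1-\rho)\ln m$ with probability at least $\eta$; this is trivial if $\rho=1$, and is Markov's inequality otherwise. By Chebyshev's inequality, each of $|V|$ and $\rho|H-\mathrm E_QH|$ exceeds $b$ with probability at most $\eta/4$. So with probability at least $\eta/2$ we have both $e^{\rho H-|V|}\ge e^{\rho R-2b}$ and $me^{-(1-\rho)H}\ge m^\rho\ge e^{\rho R}$. □

We can now assemble the main result.

THEOREM 1. (a) *Let $|F|\le n$, and let $\mathbf N$ be uniform with enrichment degree at least $d$. For all $t$ and $\rho\in[0,1]$, there is a level-$t$ rule whose expected accuracy is at least*

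$$1-4n^\rho G_\rho(d)^t$$

*on $\mathbf{TR}$ and on every pair indiscernible from $\mathbf{TR}$. In particular, $T(u,n,d)\le\lceil\tau(4u,n,d)\rceil$.*

(b) *For each $\varepsilon>0$ and $d_0<1$ there is a constant $C$ such that, whenever $d\le d_0$, $u\ge C$ and $n\ge(2/d)^C$,*

$$(1-\varepsilon)\,\tau(u,n,d)\le T(u,n,d)\le(1+\varepsilon)\,\tau(u,n,d).$$

PROOF. Part (a) follows from Lemma 3 and (2). It gives the upper bound in (b), since $\tau(4u,n,d)\le(1+\ln4/\ln u)\,\tau(u,n,d)$ and since $\tau$ is large by (1).

For the lower bound, fix $0<\eta<\frac18$ with $4\eta\le\varepsilon$. We take $C$ large in terms of $\eta$ and $d_0$ only. Put

$$t=\lfloor(1-4\eta)\tau\rfloor\ge\tfrac12(1-4\eta)\tau,\qquad B(\rho)=\ln u+\rho\ln n.$$

It suffices to find a problem on which every level-$t$ rule has $\mathrm E[1-a]>1/u$.

*Choice of a law.* By the definition of $\tau$, we have $tE_\rho\le(1-4\eta)B(\rho)$ for all $\rho$. Consider

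$$(\pi,\rho)\longmapsto e^{(1-4\eta)B(\rho)/t}\int g_\rho\,d\pi.$$

This function is affine in $\pi$. It is convex in $\rho$, being a mixture of exponentials. Its maximum over admissible $\pi$ is at least 1 for each $\rho$. The admissible laws form a weakly compact convex set, so the minimax theorem gives a single admissible $\pi_0$ for which $\Gamma_0(\rho)=\int g_\rho\,d\pi_0$ satisfies

$$-t\ln\Gamma_0(\rho)\le(1-4\eta)B(\rho)\quad\text{for all }\rho.$$

At $\rho=0$, this and (1) give $\Gamma_0(0)\ge(1-d_0)^2$. Since $g_\rho\ge g_1\ge g_0^2/2$, we have $\Gamma_0(\rho)\ge c$ for all $\rho$, where $c=(1-d_0)^4/2$.

*Rounding.* Put $k=\lceil n^{\eta/8}\rceil$, $J=2k^3$ and $m=k\lfloor n/(2Jk)\rfloor$. Then $2Jm\le n$, and $m\ge n^{1-\eta}$ for large $C$. Modify $\pi_0$ in three steps.

1. Round $x$ up and $y$ down to multiples of $1/k$. This changes $g_\rho$ by at most $4k^{-1/2}$.
2. Round the masses down to multiples of $k^{-3}$, and move the remainder to $(1,0)$. The mass moved is at most $(k+1)^2/k^3\le4/k$.
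3. Average the law with its image under $(x,y)\mapsto(1-y,1-x)$.

No step decreases the mean of $x-y$. The resulting law $\pi$ is therefore admissible and symmetric, and it meets the conditions of Lemma 4. Since $0\le g_\rho\le1$, it satisfies $\Gamma(\rho)\ge\Gamma_0(\rho)-\beta$, where $\beta=8k^{-1/2}$.

Because $n\ge(2/d)^C$, we may assume $\beta\le\eta cd^2/4$. Then $\Gamma(\rho)\ge c/2$ and $\ln\Gamma(\rho)\ge\ln\Gamma_0(\rho)-2\beta/c$. By (1), $2t\beta/c\le\eta\ln u$. Hence

$$-t\ln\Gamma(\rho)\le(1-3\eta)B(\rho)\quad\text{for all }\rho.$$

*Conclusion.* Take the $\rho$ of Lemma 5, and write $B=B(\rho)$. Then

$$t(\Gamma^{-1}-1)\le(2/c)(-t\ln\Gamma)\le2B/c,$$

so $b\le4\sqrt{B/(c\eta)}$. Moreover,

$$(1-\eta)\rho\ln m\ge(1-2\eta)\rho\ln n\ge(1-2\eta)B-\ln u.$$

By Lemmas 4 and 5, every level-$t$ rule for the problem of Lemma 4 satisfies

$$\mathrm E[1-a]\ge\frac1u\cdot\frac\eta8\exp\Big(\eta B-8\sqrt{B/(c\eta)}\Big).$$

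Since $B\ge\ln u\ge\ln C$, this exceeds $1/u$ when $C$ is large. □

Together with Lemma 2(b), the theorem gives a closed form.

COROLLARY 1. *If $d\to0$, $u\to\infty$ and $\ln(u/d)=o(\ln n)$, then*

$$T(u,n,d)\sim\min\Big\{\frac{2\ln u}{d^2},\ \frac{\sqrt{2\ln u\,\log_2n}}d\Big\}.$$

For simple weak models, the size of the feature space can be removed from the upper bound. The *dual VC dimension* of $\mathbf N$ is the largest $D$ such that some $D$ members produce $2^D$ cells.

COROLLARY 2. *Let $\mathbf N$ be uniform, with enrichment degree at least $d$ and dual VC dimension at most $D$. Suppose that $d\le\frac12$ and $u\ge2$, and put $\ell=\ln u$. Then some rule of level*

$$O\Big(d^{-1}\sqrt{\ell\,\big(\ell+D\ln(2\ell/d)\big)}\Big)$$

*has expected accuracy at least $1-1/u$ on $\mathbf{TR}$ and on every indiscernible pair. The implied constant is absolute.*

PROOF. Put $t_0=\lceil2\ln(4u)/d^2\rceil$. By Sauer's lemma [12], at most $t_0$ members of $\mathbf N$ produce at most $K=(t_0+1)^D$ cells. Put $t_1=\lceil\tau(8u,8Ku,d)\rceil$. If $t_1\le t_0$, level $t_1$ suffices by the second part of Lemma 3 with $\theta=1/(8Ku)$. Otherwise level $t_0<t_1$ suffices, by Theorem 1(a) with $\rho=0$. Lemma 2(a) bounds $t_1$. □

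**5. A sequential view of binary stochastic modeling.** The rule of Lemma 3 comes from the minimax theorem. We now give an explicit rule that attains the second term in Corollary 1. It reads the sampled models in order, predicts each answer from the earlier ones, and averages only the prediction errors. The predictor is a variant of the halving and aggregating algorithms [10, 15]. Subtracting a learned function of known mean is the method of control variates, as used for example in [14].

For $0\le p<1$ let

$$z(p)=\min\Big\{1,\ \tfrac12\sqrt{\log_2\tfrac1{1-p}}\Big\},$$

and let $z(1)=1$. For nonempty $c\subseteq F$, put $\bar z(c)=\mathrm E\,z(r(S^+,c))$, with $S$ uniform on $\mathbf N$. Given $q$, let $c_i$ be the cell of $S_1,\dots,S_i$ containing $q$, with $c_0=F$. Define

$$W(q)=\frac1t\sum_{i=1}^t\Big(\chi_{S_i^+}(q)-z\big(r(S_i^+,c_{i-1})\big)+\bar z(c_{i-1})\Big).$$

This function is constant on cells. The *corrected average* assigns $q$ to class 1 exactly when $W(q)\ge(A_1+A_2)/2$.

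THEOREM 2. *Let $|F|\le n$, and let $\mathbf N$ be uniform with enrichment degree at least $d$. If*

$$t\ge\frac{\sqrt{2\ln(2u)\log_2n}+2\ln(2u)}d,$$

*then the corrected average has expected accuracy at least $1-1/u$ on $\mathbf{TR}$ and on every indiscernible pair.*

PROOF. For $|w|\le\frac12$, the function $\ln\cosh(w\ln16)-w^2\ln16$ is concave in $w^2$. It vanishes at $w=0$ and equals $\ln(17/16)$ at $|w|=\frac12$, so it is nonnegative. With $w=z-\frac12$, this says that

$$16^{-z^2}+16^{-(1-z)^2}\ge1\qquad(0\le z\le1).$$

If $z=z(p)<1$, then $1-p=16^{-z^2}$, and hence $p\le16^{-(1-z)^2}$. In all cases, therefore,

$$z(p)^2\le\tfrac14\log_2\tfrac1{1-p},\qquad(1-z(p))^2\le\tfrac14\log_2\tfrac1p.$$

Fix $q$, and put $e_i=\chi_{S_i^+}(q)-z(r(S_i^+,c_{i-1}))$. Then $|e_i|\le1$ and $e_i^2\le\frac14\log_2(|c_{i-1}|/|c_i|)$. Summing gives $\sum e_i^2\le L/4$, where $L=\log_2n$. The mean of $e_i$ given the past is $m_i=\phi(q)-\bar z(c_{i-1})$, and

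$$t\big(W(q)-\phi(q)\big)=\sum_i(e_i-m_i).$$

For $0<\theta<1$, the product $\prod_i(1+\theta e_i)e^{-\theta m_i}$ is a nonnegative supermartingale, so its mean is at most 1. Also $\ln(1+\theta e_i)\ge\theta e_i-\theta^2e_i^2/(2-2\theta)$. Put $\lambda=\ln(2u)$. By Markov's inequality,

$$P\Big(\sum_i(e_i-m_i)\ge\frac\lambda\theta+\frac{\theta L}{8(1-\theta)}\Big)\le\frac1{2u}.$$

When $\theta/(1-\theta)=\sqrt{8\lambda/L}$, the threshold equals $\lambda+\sqrt{\lambda L/2}$, which is at most $td/2$. The same argument applies to $-e_i$. An error at a point of $U_1\cup U_2$ requires a deviation of $W$ from $\phi$ of at least $d/2$ in one specified direction, so it has probability at most $1/(2u)$. Now use (2). □

Finally, we compare parallel sampling with boosting, in which each model is requested after the earlier ones have been seen. No uniform collection is assumed.

DEFINITION. Let $TR_1$ and $TR_2$ be disjoint, with labels $+1$ and $-1$. A *weak learner of advantage $d$* receives a probability $w$ on their union and returns a random set $S$. Given the past, the expected correlation under $w$ between $2\chi_S-1$ and the label must be at least $d$.

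Let $T_{\rm seq}(u,n,d)$ be the least $t$ for which some procedure, making $t$ calls and returning a union of cells, has expected training accuracy at least $1-1/u$ for every such learner and every training pair with at most $n$ points.

As in [1], the advantage is required only in expectation. Our lower bound uses this.

THEOREM 3. *We always have $T_{\rm seq}(u,n,d)\le\lceil\tau(u,n,d)\rceil$. Under the conditions of Theorem 1(b), also $T_{\rm seq}(u,n,d)\ge(1-\varepsilon)\,\tau(u,n,d)$.*

PROOF. Take $\rho$ attaining $\tau$, and define $Z_i$ as in Lemma 3 with $v_k(c)=r(c,TR_k)$. Stop if $Z_i=0$. Otherwise give the learner the law of the following point: choose a cell with probability proportional to its contribution to $Z_i$, choose a class by a fair coin, and choose a uniform training point of that class in the cell.

Let $x$ and $y$ be the proportions of the two classes, within the chosen cell, that the returned set captures. The learner's expected correlation is $\mathrm E(x-y)$, so the conditional law of $(x,y)$ is admissible. Given the past,

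$$\mathrm EZ_{i+1}=Z_i\,\mathrm Eg_\rho(x,y)\le G_\rho Z_i.$$

At the end, give each cell to the class with larger $v_k$. Nonzero values of $v_k$ are at least $1/n$, so $1-a\le n^\rho Z_t$. The upper bound follows.

For the lower bound, take the collection built in the proof of Theorem 1(b). Let the learner ignore $w$ and return an independent uniform member of it. By symmetry of $\pi$ we have $\int(x+y)\,d\pi=1$. So at every training point the expected correlation with the label is $\int(x-y)\,d\pi\ge d$, and this is a weak learner of advantage $d$. The estimate in Lemma 4 applies to any union of cells, however it is chosen, and thus the lower bound of Theorem 1(b) carries over. □

In the range of Theorem 1(b), then, sampling in parallel from a uniform collection and boosting have the same worst-case cost, to within a factor $1+o(1)$.
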